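\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\G}{\mathcal{G}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Exact change point tests for periodic diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider tests for a change in the drift of a continuously observed diffusion
\[ dX_t=b(t,X_t)\,dt+dB_t, \]
where nothing is known about $b$ except its period in $t$. For real-valued $X$ we construct a randomization test which has exact level for every drift and every number of periods. It switches between the paths of different periods at the points where they meet. In the periodic mean reversion model the test is asymptotically equivalent to the likelihood ratio test, under local as well as non-local alternatives. A multiscale version adaptively attains the minimax separation rate over H\"older classes. In dimension two or more, no test that keeps its level for all periodic drifts has any power.
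\end{abstract}
\maketitle

\section{Introduction}

For independent data, change point analysis does not need a model. The observations are exchangeable under the null hypothesis, so any statistic can be calibrated exactly by permutation; see Antoch and Hu\v{s}kov\'a \cite{AH}. For dependent data one permutes blocks, and the level is then correct only in the limit; see Kirch \cite{Kirch} and the recent survey by Song \cite{Song}.

Tests for a change in the drift of a diffusion have been proposed by Lee, Nishiyama and Yoshida \cite{LNY}, Negri and Nishiyama \cite{NN}, and Tonaki, Kaino and Uchida \cite{TKU}. Dehling, Franke, Kott and Kulperger \cite{DFKK} allowed for seasonality. They studied the mean reversion process
\begin{equation}\label{eq:ou}
 dX_t=\Big(\sum_{i=1}^p\mu_i\varphi_i(t)-\alpha X_t\Big)dt+\sigma\,dB_t
\end{equation}
with known periodic functions $\varphi_i$, and derived null limit laws for the likelihood ratio statistic along the lines of Davis, Huang and Yao \cite{DHY}. Nkurunziza and Zhang \cite{NZ} continued this work. All these tests are asymptotic and presuppose an ergodic parametric model. A rejection may therefore be caused by a change, but also by a nonlinear drift, by weak mean reversion, or by a record that covers only a few seasons.

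Here we ask whether one can test the hypothesis that every period is governed by the same law, with no model for that law. We take the period and $\sigma$ equal to one and observe $n$ periods of
\begin{equation}\label{eq:sde}
 dX_t=\big(b(t,X_t)\mathbf 1_{\{t\le\tau\}}+b'(t,X_t)\mathbf 1_{\{t>\tau\}}\big)dt+dB_t,\qquad 0\le t\le n .
\end{equation}
The functions $b,b'$ are \emph{periodic drifts}, that is, Borel functions with period one in $t$. We only require that $X$ is a weak solution along which the drift is almost surely square integrable. If $b=b'$, we write $P_b$ for the law of $X$. The test problem is
\[
 H_0:\ b=b'\qquad\text{vs.}\qquad H_A:\ b\ne b'\ \text{ and }\ 0<\tau<n,
\]
with $b$, $b'$ and $\tau$ unspecified.

The periods are not exchangeable. The process has no regeneration point either, since a given pair of phase and position is almost surely never visited. On the real line, however, the paths of different periods meet. At a meeting point, either of the two continuations could have followed either of the two pasts. We show that this symmetry yields exact tests, that it accounts for all of them, and that using it costs no power asymptotically. In higher dimensions the paths do not meet, and $H_0$ turns out to be untestable.

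The closest earlier work concerns Markov chains with finitely many states. There one conditions on the transition counts. The corresponding rearrangements appear in Diaconis and Freedman \cite{DF}, completeness is treated by Denny and Wright \cite{DW}, and exact tests are given by Besag and Mondal \cite{BM} and by Bugni, Bunting and Ura \cite{BBU}. The exchange of two paths at a meeting is the device of Karlin and McGregor \cite{KM}. Our nonparametric test uses the multiscale principle of D\"umbgen and Spokoiny \cite{DS}, which Rohde \cite{Rohde} combined with sign symmetry. It compares the beginning and the end of the sample, as in Liu, Gao and Samworth \cite{LGS}. Brutsche and Rohde \cite{BR} give an asymptotic multiscale test which compares the drift of an ergodic diffusion with a known one. Our impossibility theorem is in the spirit of Shah and Peters \cite{SP}.

In Section~2 we construct the tests and state four theorems. Theorem~1 gives the exact conditional null distribution. Theorem~2 shows that in model \eqref{eq:ou} the exact and the asymptotic likelihood ratio tests agree in the limit. Theorem~3 concerns minimax power against nonparametric changes, and Theorem~4 concerns higher dimensions. Sections~3 to~6 contain the proofs.

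\section{The switching test}

We fix $X_0=x_0$; a random initial value is handled by conditioning. Let $\W$ be Wiener measure on $C[0,n]$ started at $x_0$. We call the functions $[0,1]\ni t\mapsto X_{k+t}$, $0\le k<n$, the \emph{strands}, and their argument the \emph{phase}. Let $r_1(t)\le\dots\le r_n(t)$ be their values at phase $t$ in increasing order, and put $\G=\sigma(r_1,\dots,r_n)$. Let $K(y,\cdot)$ be a regular conditional distribution of $\W$ given $\G$. We also write $K$ for the conditional expectation operator. Statements about paths are understood up to $\W$-null sets.

\begin{lemma}\label{le:suff}
For every periodic drift $b$, the kernel $K$ is the conditional distribution of $P_b$ given $\G$.
\end{lemma}

\begin{proof}
Girsanov's theorem and localization give
\[
 \frac{dP_b}{d\W}=\mathbf 1_{\{\int_0^n b^2dt<\infty\}}\exp\Big(\int_0^n b(t,X_t)\,dX_t-\frac12\int_0^n b(t,X_t)^2dt\Big).
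\]
It suffices to show that this density is $\G$-measurable. For periodic $V$,
\begin{equation}\label{eq:occ}
 O(V):=\int_0^nV(t,X_t)\,dt=\sum_{k=1}^n\int_0^1V(t,r_k(t))\,dt
\end{equation}
is $\G$-measurable, and so is $X_n=x_0+\sum_k(r_k(1)-r_k(0))$. If $f$ is smooth and periodic, It\^o's formula gives
\begin{equation}\label{eq:ito}
 \int_0^n f_x(t,X_t)\,dX_t=f(0,X_n)-f(0,x_0)-O(f_t+\tfrac12f_{xx}).
\end{equation}
This settles smooth $b$. Limits in probability give first bounded Borel $b$ and then, by truncation, the general case.
\end{proof}

Let $I\subset[0,n]$ be an interval and $k\ge|I|$ an integer with $I+k\subset[0,n]$. Let $U,V\subset I$ be closed intervals, called windows, with $U$ to the left of $V$. Denote by $u$ and $v$ the first times in $U$ and in $V$ at which $X_t=X_{t+k}$. The associated \emph{switch} exchanges the pieces of the path over $[u,v]$ and $[u+k,v+k]$. It does nothing if $u$ or $v$ does not exist.

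\begin{lemma}\label{le:switch}
Every switch preserves $\W$, and it preserves $K(y,\cdot)$ for almost all $y$.
\end{lemma}

\begin{proof}
Condition on the path outside the interiors of $I$ and $I+k$. Then $X_t+X_{t+k}$ and $X_t-X_{t+k}$, $t\in I$, are independent Brownian bridges. The switch reverses the sign of the second bridge between two zeros which are determined by its modulus. Given the modulus, the signs of the complete excursions are independent and fair. Hence $\W$ is preserved. The second claim follows because $r_1,\dots,r_n$ are unchanged.
\end{proof}

By an \emph{additive functional} we mean
\[
 A(J)=\int_Jf(t,X_t)\,dX_t+\int_Jg(t,X_t)\,dt
\]
with $f,g$ periodic and locally bounded. Under a switch, the value of $A$ on a piece of the path moves with that piece. For smooth $f$ this follows from It\^o's formula, and for general $f$ by approximation and Lemma~\ref{le:switch}.

For an integer $2\le m\le n/2$ put $w=\lceil\log^2m\rceil$ and $q=\lfloor m/w\rfloor-1$. For $1\le i\le q$ let $T_i$ be the first zero of $X_t-X_{t+n-m}$ in $[iw,(i+1)w]$. Define
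\[
 D_i=A([T_i,T_{i+1}]+n-m)-A([T_i,T_{i+1}]),\qquad
 Z_m(A)=\frac{|\sum_{i<q}D_i|}{(\sum_{i<q}D_i^2)^{1/2}} .
\]
We set $Z_m(A)=0$ if some $T_i$ does not exist or the denominator vanishes.

\begin{proposition}\label{pr:sign}
For all $u>0$ we have $K(X,\{Z_m(A)\ge u\})\le2e^{-u^2/2}$.
\end{proposition}

\begin{proof}
The switch with the $i$-th and $(i+1)$-th windows reverses the sign of $D_i$. It leaves the other $D_j$ and all $T_j$ unchanged. By Lemma~\ref{le:switch}, the law of $(D_i)$ under $K(X,\cdot)$ is invariant under all sign changes. Now apply Hoeffding's inequality given $(|D_i|)$.
\end{proof}

The whole kernel $K$ can be described by coin tossing. Almost surely, the values of $X$ at dyadic times are distinct and no three strands meet at one point. For the second fact, note that on $[\varepsilon,1-\varepsilon]$ the law of three strands is absolutely continuous with respect to that of independent Brownian motions, and planar Brownian motion does not hit points.

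Divide $[0,1]$ into cells of length $2^{-j}$. A \emph{contact} is a pair $(i,k)$ such that $r_k=r_{k+1}$ somewhere in the $i$-th cell. Call $j$ \emph{fine} if $(i,k)$ and $(i,k+1)$ are never both contacts. By compactness, all large $j$ are fine. For such $j$, attach a coin to each contact and define a walk as follows.
\begin{itemize}
\item Start at phase $0$ from $x_0$, which is one of the points $r_k(0)$.
\item Keep the current rank when crossing the $i$-th cell, except that ranks $k$ and $k+1$ are exchanged if $(i,k)$ is a contact showing heads.
\item At phase $1$, stop if the current value is $X_n$. Otherwise this value is one of the $r_k(0)$, and the next round starts there.
\end{itemize}
A configuration of the coins is \emph{admissible} if the walk makes $n$ rounds. Its values then form a path indexed by $2^{-j}\Z\cap[0,n]$. For a statistic $S$, define the \emph{switching $p$-value}
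\[
 \hat p_S(X)=K\big(X,\{y:S(y)\ge S(X)\}\big).
\]

\begin{theorem}\label{th:exact}
Let $n\ge2$ and $0<\gamma<1$.
\begin{enumerate}
\item[(a)] Almost surely, for every fine $j$, the distribution of the path at the times $2^{-j}\Z\cap[0,n]$ under $K(X,\cdot)$ is that of the walk with a uniformly chosen admissible configuration.
\item[(b)] For every statistic $S$ and every periodic drift $b$ we have $P_b(\hat p_S\le\gamma)\le\gamma$. Equality holds if ties are broken at random.
\item[(c)] If a test $\phi$ satisfies $\E_b\phi=\gamma$ for all smooth bounded periodic drifts, then $K\phi=\gamma$ almost surely.
\end{enumerate}
\end{theorem}

By (c), every similar test of $H_0$ is a conditional test with respect to this coin tossing.

\begin{remark}
The admissible configurations are the Eulerian trails of a directed graph whose vertices are the contacts. They can be sampled exactly in expected time polynomial in the size of that graph \cite{KMUW}. The construction uses only the order of the strands. Hence (a) and (b) also cover an unknown smooth periodic volatility $\sigma(t,x)>0$, whenever the increasing map $x\mapsto\int^xdu/\sigma(t,u)$ transforms the process into one satisfying $H_0$.
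\end{remark}

We now turn to power, beginning with model \eqref{eq:ou}. Let $\varphi_1,\dots,\varphi_p$ be bounded, periodic and orthonormal in $L^2[0,1]$. Put $z_t=(\varphi_1(t),\dots,\varphi_p(t),-X_t)^\top$ and $\theta=(\mu_1,\dots,\mu_p,\alpha)^\top\in\Theta=\R^p\times(0,\infty)$. With $\tilde R_J=\int_Jz_t\,dX_t$ and $Q_J=\int_Jz_tz_t^\top dt$, twice the log likelihood ratio for a change at $\tau$ is
\begin{equation}\label{eq:lambda}
 \Lambda(\tau)=\tilde R_{[0,\tau]}^\top Q_{[0,\tau]}^{-1}\tilde R_{[0,\tau]}
 +\tilde R_{[\tau,n]}^\top Q_{[\tau,n]}^{-1}\tilde R_{[\tau,n]}
 -\tilde R_{[0,n]}^\top Q_{[0,n]}^{-1}\tilde R_{[0,n]};
\end{equation}
see \cite{DFKK}. Here the likelihoods are maximized over $\R^{p+1}$. Let $W$ be a standard Brownian motion in $\R^{p+1}$. We consider two statistics $S_n$, each with a range $\mathcal T_n$ and a continuous distribution function $F$.
\begin{enumerate}
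\item[(I)] $\mathcal T_n=[s_1n,s_2n]$ with $0<s_1<s_2<1$, and $S_n=\sup_{\mathcal T_n}\Lambda$. Here $F$ is the distribution function of $\sup_{[s_1,s_2]}|W(s)-sW(1)|^2/(s(1-s))$.
\item[(II)] $\mathcal T_n=[\ell,n-\ell]$ with $\ell=\exp\sqrt{\log n}$, and $S_n=\sup_{\mathcal T_n}\Lambda-a_n$. Here $F(u)=\exp(-2e^{-u/2})$ and
\[
 a_n=2\log\log n+(p+1)\log\log\log n-2\log\Gamma\big(\tfrac{p+1}2\big).
\]
\end{enumerate}

\begin{remark}
These correspond to Theorems 1 and 2 of \cite{DFKK}. The latter is stated there for all $\tau\in(0,n]$, but the range has to be restricted. Under the null hypothesis, $\Lambda(\tau)\ge(\int_0^\tau X\,dB)^2/\int_0^\tau X^2dt-o(1)$ as $\tau\downarrow0$. This is almost surely unbounded, by the law of the iterated logarithm at zero.
\end{remark}

\begin{theorem}\label{th:equiv}
Fix $\theta\in\Theta$ and a compact set $\Theta_0\subset\Theta$. Let $\tau_n\in\mathcal T_n$ and $\theta_n\in\Theta_0$ be arbitrary. Suppose that $X$ follows \eqref{eq:ou} with parameter $\theta$ on the longer and $\theta_n$ on the shorter of the intervals $[0,\tau_n]$ and $[\tau_n,n]$. Then in both cases {\rm(I)} and {\rm(II)},
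\[
 \hat p_{S_n}(X)-\big(1-F(S_n(X))\big)\longrightarrow0\qquad\text{in probability as }n\to\infty .
\]
\end{theorem}

The theorem covers the null hypothesis, contiguous alternatives, fixed alternatives and all sizes of change in between. Thus exact validity under every periodic drift is obtained at no asymptotic cost when \eqref{eq:ou} is the true model.

For changes of unknown form we use Proposition~\ref{pr:sign}, which needs no simulation. Let $\mathcal A_m$ consist of the functionals
\begin{equation}\label{eq:dict}
 A(J)=\int_J\mathbf 1_{\mathsf S}(t\bmod1,X_t)\,(dX_t-\kappa\,dt),
\end{equation}
where $\mathsf S\subset[0,1]\times[-m,m]$ is a dyadic square of side at least $1/m$ and $\kappa\in m^{-1}\Z\cap[-m,m]$. The test $\psi$ rejects if
\[
 Z_m(A)^2\ge2\log(16m^7/\gamma)\qquad\text{for some }2\le m\le n/2\text{ and }A\in\mathcal A_m .
\]
For $M\ge1$, let $\mathcal B(M)$ be the set of periodic drifts with $|b(t,x)+\alpha x|\le M$ for some $\alpha\in[1/M,M]$. Let $\mathcal H(\beta,M)$ be the subset on which $b(t,x)+\alpha x$ is also $\beta$-H\"older in $(t,x)$ with constant $M$. Write $\|b\|=\sup\{|b(t,x)|:t\in\R,\ |x|\le M\}$.

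\begin{theorem}\label{th:minimax}
The test $\psi$ has level at most $\gamma$ under $H_0$ for every $n$. Moreover, let $0<\beta\le1$, $M\ge1$ and $\varepsilon>0$. There are $c_*,C_*,m_0>0$ such that the following holds whenever $m=\lfloor\min(\tau,n-\tau)\rfloor\ge m_0$, with
\[
 \rho_m=(\log m/m)^{\beta/(2\beta+2)} .
\]
\begin{enumerate}
\item[(a)] The power of $\psi$ is at least $1-\varepsilon$ for all $b,b'\in\mathcal H(\beta,M)$ with $\|b-b'\|\ge C_*\rho_m$.
\item[(b)] Every test of level $\gamma$ under the single drift $-x$ has power at most $\gamma+\varepsilon$ for some $b,b'\in\mathcal H(\beta,M)$ with $\|b-b'\|\ge c_*\rho_m$.
\end{enumerate}
\end{theorem}

Note that $\psi$ does not depend on $\beta$, $M$ or $\tau$, whereas the tests in (b) may do so. Our last result shows that none of this extends beyond the real line.

\begin{theorem}\label{th:imposs}
Let $X$ and $B$ in \eqref{eq:sde} take values in $\R^d$, $d\ge2$. Suppose that a test $\phi$ satisfies $\E_b\phi\le\gamma$ for all smooth periodic drifts with $b(t,x)=-x$ for large $|x|$. Then $\phi\le\gamma$ holds $\W$-almost surely. In particular, the power of $\phi$ is at most $\gamma$ against every alternative \eqref{eq:sde}.
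\end{theorem}

\section{Proof of Theorem 1}

(a) Fix $j$ and condition on the values of $r_1,\dots,r_n$ at the phases in $2^{-j}\Z$. Then $X_0$ and $X_n$ are known. The other values of $X$ on the grid are known up to permutations among times of equal phase. Call each such arrangement a route. Let $\mathbb B_{x\to y}$ be the Brownian bridge measure over one cell, with total mass equal to the transition density from $x$ to $y$. Permutations of coordinates preserve Lebesgue measure. Hence the conditional law of $X$ under $\W$ is proportional to
\begin{equation}\label{eq:routes}
 \sum_{\text{routes}}\ \bigotimes_{\text{steps }x\to y\text{ of the route}}\mathbb B_{x\to y}.
\end{equation}

Fix a set $\Gamma$ of pairs which never contains both $(i,k)$ and $(i,k+1)$. Restrict \eqref{eq:routes} to the event, belonging to $\G$, that $\Gamma$ is the set of contacts. A strand can change its rank only at a meeting. So the routes that contribute come from admissible configurations on $\Gamma$, and different configurations give different routes.

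Take two admissible configurations. At each contact where they differ, exchange the two bridges involved from their first meeting to the end of the cell. By the reflection principle for their difference, this maps $\mathbb B_{x\to y}\otimes\mathbb B_{x'\to y'}$ onto $\mathbb B_{x\to y'}\otimes\mathbb B_{x'\to y}$, both restricted to the event that the bridges meet. Different contacts involve different bridges, and the exchange does not alter $r_1,\dots,r_n$. Therefore all admissible routes induce the same measure on $(r_1,\dots,r_n)$. This means that the route is uniform given $\G$.

(b) By Lemma~\ref{le:suff}, $\hat p_S$ is the conditional tail probability of $S$ given $\G$ under every $P_b$, evaluated at $S(X)$. Both statements hold conditionally on $\G$, and hence unconditionally.

(c) Let $\mathcal P$ be the algebra of real finite linear combinations of the functions $e^{i(2\pi kt+\xi x)}$ with $k\in\Z$, $\xi\in\R$. Put $\chi=\phi-\gamma$. We prove by induction on $j\ge0$ that
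\begin{equation}\label{eq:ind}
 \E_\W\big[\chi\,O(V_1)\cdots O(V_j)\,\big|\,X_n\big]=0\qquad\text{for all }V_1,\dots,V_j\in\mathcal P .
\end{equation}
Take $b=\kappa+\varepsilon f_x$ with $\kappa,\varepsilon\in\R$ and $f\in\mathcal P$. Put $L_\kappa=\partial_t+\frac12\partial_x^2+\kappa\partial_x$. By \eqref{eq:ito}, the assumption $\E_b\chi=0$ reads
\[
 \E_\W\Big[\chi\,e^{\kappa X_n}\exp\Big(\varepsilon f(0,X_n)-\varepsilon O(L_\kappa f)-\tfrac12\varepsilon^2O(f_x^2)\Big)\Big]=0 .
\]
The functionals multiplying $\varepsilon$ and $\varepsilon^2$ are bounded, so we may compare coefficients of $\varepsilon^j$. Apart from a multiple of $O(L_\kappa f)^j$, every term is a function of $X_n$ times fewer than $j$ factors $O(V)$ with $V\in\mathcal P$. The induction hypothesis therefore gives
\[
 \E_\W\big[\chi\,e^{\kappa X_n}O(L_\kappa f)^j\big]=0 .
\]
The symbol $2\pi ik-\xi^2/2+i\kappa\xi$ of $L_\kappa$ does not vanish for $\xi\ne0$. Thus, for each $\kappa$, every $V\in\mathcal P$ equals some $L_\kappa f$ plus a function of $t$ alone. The latter only adds a constant to $O(V)$. Using the induction hypothesis again, we get $\E_\W[\chi e^{\kappa X_n}O(V)^j]=0$ for all $\kappa$ and $V$. Uniqueness of Laplace transforms and polarization yield \eqref{eq:ind}.

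By \eqref{eq:occ}, the variables $O(V)$ determine the Fourier coefficients of the continuous functions $t\mapsto\sum_ke^{i\xi r_k(t)}$. Hence they generate $\G$. They are bounded, so the monotone class theorem gives $K\chi=0$. \qed

\section{Proof of Theorem 2}

For small changes, we use switches to permute long blocks of the path and so obtain the limit of the conditional distribution. For large changes, we show that both $p$-values tend to zero. The first lemma provides the meetings and will also be used in Section~5. Throughout, $c$ and $C$ are positive constants whose values may change, and $\lambda=\log n$.

\begin{lemma}\label{le:meet}
Let $X$ solve \eqref{eq:sde} with $b,b'\in\mathcal B(M)$. There is $c=c(M,x_0)$ such that, for $a\ge0$, $k\ge1$ and $a+g+k\le n$,
\[
 P\big(X_t\ne X_{t+k}\text{ for all }t\in[a,a+g]\big)\le2e^{-cg}.
\]
\end{lemma}

\begin{proof}
Let $\alpha(t)\in[1/M,M]$ be the constant belonging to the drift in force at time $t$. Put $\xi_t=\int_0^t\exp(-\int_s^t\alpha)\,dB_s$. Variation of constants gives $|X_t-\xi_t|\le c_0:=|x_0|+M^2$. Define
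\[
 F_\pm=\int_a^{a+g}\big(\pm(\xi_{t+k}-\xi_t)-2c_0\big)^+dt .
\]
The centred Gaussian variable $\xi_{t+k}-\xi_t$ has variance bounded below, so $\E F_\pm\ge cg$. A Cameron--Martin shift of $B$ of norm one changes $\xi$ by at most $M$ in $L^2(dt)$. It thus changes $F_\pm$ by at most $2M\sqrt g$. Gaussian concentration gives $P(F_\pm=0)\le e^{-cg}$. If $F_+$ and $F_-$ are both positive, then $X_{t+k}-X_t$ takes both signs.
\end{proof}

Let $P_\theta$ be the law of \eqref{eq:ou} without change. The \emph{stationary version} of this process is a periodic function plus a stationary Ornstein--Uhlenbeck process. Let $\Sigma=\E Q_{[0,1]}$ for this version. Its upper left $p\times p$ block is the identity, with Schur complement at least $1/(2\alpha)$. So $\Sigma$ is positive definite, locally uniformly in $\theta$. Put $R_J=\tilde R_J-Q_J\theta$, and note that \eqref{eq:lambda} is unchanged if $\tilde R$ is replaced by $R$. For an interval $I$ define
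\[
 \eta(I)=\sup_{J\subset I}\frac{|R_J|+\big|Q_J-|J|\Sigma\big|}{|I|^{1/4}|J|^{1/4}},
\]
where the supremum is over subintervals.

\begin{lemma}\label{le:eta}
Under $P_\theta$, and for the stationary version, $P(\eta(I)>u)\le Ce^{-cu}$ for all $I$ and $u$.
\end{lemma}

\begin{proof}
We have $R_J=\int_Jz_t\,dB_t$. The covariances of $X$ decay exponentially, and its mean and variance approach those of the stationary version exponentially fast. Hence $R_J$ and $Q_J-|J|\Sigma$ have $L^2$-norms at most $C|J|^{1/2}$. Their entries lie in the Wiener chaos of order at most two. By hypercontractivity, their $L^s$-norms are at most $Cs|J|^{1/2}$. Chaining over the dyadic subintervals of $I$ gives, for $s\ge8$,
\[
 \|\eta(I)\|_{L^s}\le Cs\sum_{i\ge0}2^{i/s+i/4-i/2}\le Cs .
\]
This implies the exponential tail.
\end{proof}

Put $N=\lceil\lambda^{40}\rceil$, $g=\lceil\lambda^4\rceil$ and $l=\lfloor n/N\rfloor$. For $1\le j\le N$, the $j$-th block is $[(j-1)l,jl]$ and its \emph{core} is $I_j=[(j-1)l+Ng,\,jl-Ng]$. The complement of the cores has length at most $\lambda^C$. Note that $\ell$ exceeds every power of $\lambda$ for large $n$. Define $v_j=(|I_j|\Sigma)^{-1/2}R_{I_j}$ and
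\[
 H_j^+=\sup_J\frac{|\Sigma^{-1/2}R_J|^2}{|J|}-a_n,
\]
where $J$ runs through the initial segments of $I_j$ of length at least $\ell$. Define $H_j^-$ in the same way with terminal segments. Let $\mathcal E_n$ be the set of paths with the following properties.
\begin{enumerate}
\item[(i)] $X_t-X_{t+k}$ has a zero in $[a,a+g]$ for all integers $a\ge0$, $k\ge1$ with $a+g+k\le n$.
\item[(ii)] $\eta(I)\le\lambda^4$ for all $I\subset[0,n]$ with integer endpoints.
\item[(iii)] $N^{-1}\sum_j\eta(I_j)^4\le C_0$. The empirical mean and covariance of the $v_j$ are within $\varepsilon_n$ of zero and of the identity. The empirical distribution functions of the $H_j^+$ and of the $H_j^-$ are uniformly within $\varepsilon_n$ of $F^*(u)=\exp(-e^{-u/2})$.
\end{enumerate}

\begin{lemma}\label{le:good}
There are $C_0$ and $\varepsilon_n\to0$ such that $P_\theta(\mathcal E_n^c)\le e^{-\lambda^3}$ for large $n$.
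\end{lemma}

\begin{proof}
By Lemmas~\ref{le:meet} and~\ref{le:eta}, (i) or (ii) fails with probability at most $Cn^2e^{-c\lambda^4}$. Each core is preceded by a gap of length at least $g$. The Ornstein--Uhlenbeck transition law over time $t\ge1$ from $x$ is within $C(1+|x|)e^{-\alpha t}$ of the stationary law in total variation. At a cost of $CNe^{-cg}$ we may therefore replace the paths on the cores by independent copies of the stationary version. For these copies, $v_j$ is centred with identity covariance and $\E\eta(I_j)^4\le C$.

Next, $H_j^\pm$ converges in law to $F^*$. We use two known results. By Kuelbs and Philipp \cite{KP}, the partial sums of a centred stationary sequence of vectors with all moments and geometric strong mixing can be coupled to a Brownian motion with the same asymptotic covariance, with almost sure error $O(k^{1/2-\delta})$ for some $\delta>0$. By Horv\'ath \cite{Hor}, $\sup_{1\le t\le n}|W(t)|^2/t-a_n$ converges in law to $F^*$. Apply the first result to $(R_{[k-1,k]})$ and to its time reversal, and use Lemma~\ref{le:eta} between integers. This reduces the claim to $\sup_{\ell\le t\le|I_j|}|W(t)|^2/t$. The second result applies after scaling, because $\log(|I_j|/\ell)\sim\log n$.

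Finally, truncate the summands of the empirical moments in (iii) to the event $\{\eta(I_j)\le\lambda^4\}$. This changes their means by $o(1)$ and bounds them by $C\lambda^{16}$. By Hoeffding's inequality, a deviation of $1/\lambda$ from the mean has probability at most $C\exp(-cN\lambda^{-34})\le Ce^{-c\lambda^6}$. The Dvoretzky--Kiefer--Wolfowitz inequality gives the same bound for the distribution functions.
\end{proof}

\begin{proposition}\label{pr:cond}
In cases {\rm(I)} and {\rm(II)} there are constants $\delta_n\to0$ such that, almost surely,
\[
 \sup_u\big|K(X,\{S_n\ge u\})-(1-F(u))\big|\le K(X,\mathcal E_n^c)+\delta_n .
\]
\end{proposition}

\begin{proof}
Write each permutation $\pi$ of the blocks as a product of $N$ factors, each a transposition or the identity. Carry out the $i$-th factor by a switch between the two blocks concerned. Its windows, measured from the start of the block, are $[(i-1)g,ig]$ and $[l-ig,l-(i-1)g]$. Let $\Phi_\pi$ be the composition of these switches.

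Let $y\in\mathcal E_n$. After $i-1$ steps, each block carries on $[(i-1)g,l-(i-1)g]$ an uncut piece of an original block. By (i), the meetings needed in step $i$ exist. Hence $\Phi_\pi y$ carries the original core $I_{\pi(j)}$ in position $j$. By Lemma~\ref{le:switch}, $\Phi_\pi$ preserves $K(X,\cdot)$. It therefore suffices to show that, for any $y_n\in\mathcal E_n$ and uniformly distributed $\pi$,
\begin{equation}\label{eq:perm}
 S_n(\Phi_\pi y_n)\text{ converges in law to }F .
\end{equation}

From now on $R$, $Q$ and $\Lambda$ refer to $\Phi_\pi y_n$, while $v_j$, $H_j^\pm$ and $\eta$ refer to $y_n$. The path $\Phi_\pi y_n$ consists of at most $4N+1$ pieces of $y_n$, shifted by integers. So (ii) gives
\begin{equation}\label{eq:crude}
 |R_J|+\big|Q_J-|J|\Sigma\big|\le\lambda^C(1+|J|)^{1/2}
\end{equation}
for all $J$. Put $Y(t)=\Sigma^{-1/2}R_{[0,t]}$. The times outside the cores contribute at most $\lambda^C$ to $Y$. Replacing $Q_J$ by $|J|\Sigma$ in \eqref{eq:lambda} yields
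\begin{equation}\label{eq:cusum}
 \Lambda(\tau)=\frac{|Y(\tau)-\frac\tau nY(n)|^2}{\tau(1-\tau/n)}+O(\lambda^C\ell^{-1/2}),\qquad\ell\le\tau\le n-\ell .
\end{equation}

Let $G_k=\sum_{j\le k}(v_{\pi(j)}-\bar v)$, where $\bar v$ is the mean of the $v_j$. By (ii), the oscillation of $Y$ on a core is at most $C\lambda^4\sqrt l=o(\sqrt n)$. Hence
\[
 n^{-1/2}\big(Y(sn)-sY(n)\big)=N^{-1/2}G_{\lfloor sN\rfloor}+o(1)
\]
uniformly in $s$. The empirical covariance of the $v_j$ tends to the identity, and $\max_j|v_j|=o(\sqrt N)$. Under these conditions $N^{-1/2}G_{\lfloor sN\rfloor}$ converges to a standard Brownian bridge. Tightness is given by \cite[Theorem 24.1]{Bill}, and the finite-dimensional limits by the combinatorial central limit theorem \cite{Hoe51}. Together with \eqref{eq:cusum}, this proves \eqref{eq:perm} in case (I).

In case (II) we split the range into three parts. For $\ell\le\tau\le l$ only one core is involved, so $|Y(\tau)|\le C\lambda^4\sqrt\tau$. Switches do not change $Y(n)$, so $|Y(n)|\le C\lambda^4\sqrt n$. Since $\tau/n\le1/N$, formula \eqref{eq:cusum} gives $\Lambda(\tau)=|Y(\tau)|^2/\tau+o(1)$. By \eqref{eq:crude}, removing the times outside the core changes this ratio by $O(\lambda^C\ell^{-1/2})$. The same argument applies at the right end, and we obtain
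\[
 \sup_{[\ell,\,l]}\Lambda-a_n=H^+_{\pi(1)}+o(1),\qquad
 \sup_{[(N-1)l,\,n-\ell]}\Lambda-a_n=H^-_{\pi(N)}+o(1).
\]
The pair $(\pi(1),\pi(N))$ is within $1/N$ in total variation of two independent uniform indices. By (iii), the larger of these two quantities converges in law to $(F^*)^2=F$.

It remains to bound the middle part. For $kl\le\tau\le(k+1)l$ with $1\le k\le N-2$, formula \eqref{eq:cusum} gives
\[
 \Lambda(\tau)\le C\,\frac{|G_k|^2+\eta(I_{\pi(k+1)})^2+1}{\min(k,N-k)}+o(1).
\]
Fourth moments of sums drawn without replacement are at most those of sums drawn with replacement \cite[Theorem 4]{Hoe63}. By (iii), therefore, $\E|G_k|^4\le Ck^2$. Since $G_k/(N-k)$ is a martingale, Doob's inequality gives $\E\max_{j\le k}|G_j|^4\le Ck^2$ for $k\le N/2$. Sum over dyadic ranges of $k$, use symmetry for $k>N/2$, and use $\E\eta(I_{\pi(k+1)})^4\le C_0$. The result is
\[
 \E\sup_{[l,\,(N-1)l]}\Lambda^2\le C\log N=o(a_n^2).
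\]
So the middle part does not affect the limit, and \eqref{eq:perm} follows.
\end{proof}

Let $P_n$ be the law of $X$ in Theorem~\ref{th:equiv}, with expectation $\E_n$. Put
\[
 \Delta=\theta_n-\theta,\qquad m=\lfloor\min(\tau_n,n-\tau_n)\rfloor .
\]
By Girsanov's theorem, the Kullback--Leibler divergence of $P_n$ from $P_\theta$ is at most $Cm|\Delta|^2$. Applying the kernel $K$ cannot increase it, and $P_\theta K=P_\theta$. The entropy inequality thus gives, for every event $\mathcal D$,
\begin{equation}\label{eq:entropy}
 \E_nK(X,\mathcal D)\le\frac{Cm|\Delta|^2+\log2}{\log(1/P_\theta(\mathcal D))}.
\end{equation}

\begin{proposition}\label{pr:large}
If $m|\Delta|^2\ge\lambda^2$, then $S_n\to\infty$ and $\hat p_{S_n}\to0$ in $P_n$-probability.
\end{proposition}

\begin{proof}
The $L^2$-bounds in the proof of Lemma~\ref{le:eta} hold on either side of $\tau_n$, for the parameter in force there and uniformly in $\theta_n$. Let $J$ be a deterministic interval on one side with $|J|\to\infty$. Then the smallest eigenvalue of $Q_J$ is at least $c|J|$ with probability tending to one, and $Q_J^{-1}\tilde R_J$ is within $O_P(|J|^{-1/2})$ of the parameter. If $\hat\Delta$ is the difference of the estimators from the two sides, then
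\[
 \Lambda(\tau_n)=\hat\Delta^\top\big(Q_{[0,\tau_n]}^{-1}+Q_{[\tau_n,n]}^{-1}\big)^{-1}\hat\Delta\ge cm|\Delta|^2
\]
with probability tending to one. Hence $S_n\to\infty$. We prove the second claim in three steps.

\emph{Step 1: a sign test detects the change.} Let $e=\Delta/|\Delta|$ and $A(J)=e^\top R_J$. On the longer side $A(J)=\int_Je^\top z_t\,dB_t$. On the shorter side the nonnegative term $|\Delta|e^\top Q_Je$ is added. By Lemma~\ref{le:meet}, all $T_i$ in the definition of $Z_m(A)$ exist with probability tending to one. Since $[2w,qw]\subset[T_1,T_q]\subset[0,m]$, Doob's inequality gives
\[
 \Big|\sum_iD_i\Big|\ge cm|\Delta|-O_P(\sqrt m).
\]
Bound $|D_i|$ by the oscillations of $A$ on $[iw,(i+2)w]$ and on its translate. Taking second moments gives $\sum_iD_i^2=O_P(m+mw|\Delta|^2)$. Both $m|\Delta|^2$ and $m/w$ are at least $\lambda^2$ for large $n$. So the event $\mathcal C_n=\{Z_m(A)^2\ge2\lambda^{3/2}\}$ satisfies
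\begin{equation}\label{eq:Cn}
 P_n(\mathcal C_n)\to1,\qquad K\mathbf 1_{\mathcal C_n}\le2\exp(-\lambda^{3/2}),
\end{equation}
where the second bound is Proposition~\ref{pr:sign}.

\emph{Step 2: the maximized likelihood has a polynomial integral.} Let $\mathcal L$ be the supremum of the Girsanov densities with respect to $\W$, over all change points in $\mathcal T_n$ and all pairs of parameters in $\R^{p+1}$. Put
\[
 \mathcal D_n=\big\{\eta([0,n])\le n^2,\ \det Q_{[0,1]}\ge n^{-6},\ \det Q_{[n-1,n]}\ge n^{-6}\big\}.
\]
Each determinant is the squared $L^2$-distance of a strand from the span of the $\varphi_i$. Under $P_\theta$ and given its initial value, the strand is a fixed function plus the image of Brownian motion under a boundedly invertible operator on $L^2[0,1]$. After projecting off the $\varphi_i$, the $k$-th eigenvalue of its covariance is therefore at least $c(k+p)^{-2}$. So the determinant is at least $cn^{-4}\sum_{k\le n^2}\zeta_k^2$, with independent Gaussian $\zeta_k$ of unit variance. It is below $n^{-6}$ with probability at most $(C/n)^{n^2}$. With Lemma~\ref{le:eta} we get $P_\theta(\mathcal D_n^c)\le Ce^{-cn^2}$. Since $m|\Delta|^2\le Cn$, inequality \eqref{eq:entropy} gives
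\begin{equation}\label{eq:Dn}
 \E_nK(X,\mathcal D_n^c)\to0 .
\end{equation}

On $\mathcal D_n$ we have $|\tilde R_J|+|Q_J|\le n^C|J|^{1/4}$ for all $J$. Also, $Q_{[0,\tau]}^{-1}$ and $Q_{[\tau,n]}^{-1}$ have norm at most $n^C$ for $\tau\in\mathcal T_n$. So the maximizing parameters lie in a ball of radius $n^C$. On that ball the log likelihood is $\frac14$-H\"older in the parameters and in $\tau$, with constant $n^C$. Thus, on $\mathcal D_n$, $\mathcal L$ is at most twice the maximum of the densities over a deterministic net of at most $n^C$ points. Each density integrates to one, so
\begin{equation}\label{eq:net}
 \E_\W[\mathcal L\mathbf 1_{\mathcal D_n}]\le n^C .
\end{equation}

\emph{Step 3: transfer to the likelihood ratio.} The last term in \eqref{eq:lambda} is $\G$-measurable, so $\hat p_{S_n}=\hat p_{\mathcal L}$. By Markov's inequality,
\[
 \hat p_{S_n}\le K\mathbf 1_{\mathcal D_n^c}+K(\mathcal L\mathbf 1_{\mathcal D_n})/\mathcal L .
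\]
Now $dP_n/d\W\le\mathcal L$, and $K$ is a conditional expectation under $\W$. Using \eqref{eq:Cn}, \eqref{eq:Dn} and \eqref{eq:net}, we obtain
\begin{align*}
 \E_n\hat p_{S_n}&\le o(1)+\E_\W\big[\mathbf 1_{\mathcal C_n}K(\mathcal L\mathbf 1_{\mathcal D_n})\big]
 =o(1)+\E_\W\big[\mathcal L\mathbf 1_{\mathcal D_n}K\mathbf 1_{\mathcal C_n}\big]\\
 &\le o(1)+2n^C\exp(-\lambda^{3/2})\longrightarrow0 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem 2]
Passing to subsequences, we may assume that either $m|\Delta|^2\le\lambda^2$ for all $n$ or $m|\Delta|^2\ge\lambda^2$ for all $n$. In the first case, Lemma~\ref{le:good} and \eqref{eq:entropy} give $\E_nK(X,\mathcal E_n^c)\le C/\lambda$. The assertion then follows from Proposition~\ref{pr:cond} with $u=S_n(X)$. In the second case, both $p$-values tend to zero by Proposition~\ref{pr:large}.
\end{proof}

\section{Proof of Theorem 3}

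In \eqref{eq:dict} there are at most $8m^3/3$ squares and $3m^2$ values of $\kappa$. By Lemma~\ref{le:suff} and Proposition~\ref{pr:sign}, the level of $\psi$ is at most
\[
 \sum_{m\ge2}8m^5\cdot\frac{\gamma}{8m^7}<\gamma .
\]

For the power we need three facts, which hold uniformly for $b,b'\in\mathcal B(M)$. First, $\sup_t\E X_t^2\le C$, by the proof of Lemma~\ref{le:meet}. Second, the transition densities over times between $1$ and $2$ are bounded above. Third, they are bounded below on compact sets. The last two facts follow from Aronson's two-sided Gaussian estimates \cite{Ar}, since for $s\le t\le s+2$ the process $\exp(\int_s^t\alpha)X_t$ has bounded drift and a deterministic volatility bounded above and below.

For a square $\mathsf S$ of side $h$, let $\nu(J)=\int_J\mathbf 1_{\mathsf S}(t\bmod1,X_t)\,dt$. If $J\subset[1,n]$ has integer endpoints, then
\begin{equation}\label{eq:nu}
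 \nu(J)\le|J|h,\qquad\E\nu(J)\le C|J|h^2 .
\end{equation}

(a) Choose a dyadic $h$ with $h\le(\log m/m)^{1/(2\beta+2)}<2h$. Then
\[
 h^\beta\asymp\rho_m,\qquad\sqrt m\,h^{1+\beta}\asymp\sqrt{\log m},\qquad wh\to0,\qquad\sqrt m\,h\to\infty .
\]
Let $\mathsf S$ be a dyadic square of side $h$ containing a point at which $\delta=\|b-b'\|$ is attained. Choose $\kappa\in m^{-1}\Z$ within $1/m$ of the value of $b$ at that point. For large $m$, the functional \eqref{eq:dict} belongs to $\mathcal A_m$. On $\mathsf S$ we have $|b-\kappa|\le Ch^\beta$ and $|b'-\kappa|\le C$. If $C_*$ is large, then $b'-\kappa$ has constant sign and modulus at least $\delta/2$ on $\mathsf S$.

Let $J=[2w,qw]+n-m$, so that $|J|\ge m/2$ for large $m$. For integers $k$ with $[k,k+1]\subset J$, the lower density bound gives
\[
 \E\big[\nu([k,k+1])\,\big|\,X_s,\ s\le k-1\big]\ge c_L\,h^2\,\mathbf 1_{\{|X_{k-1}|\le L\}} .
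\]
For large $L=L(\varepsilon)$, at least half of these indicators equal one with probability at least $1-\varepsilon/4$. The differences between the $\nu([k,k+1])$ and their conditional expectations are orthogonal at lags two and more. By \eqref{eq:nu} their sum is $O_P(\sqrt m\,h)=o_P(mh^2)$. Hence $\nu(J)\ge cmh^2$ with probability at least $1-\varepsilon/2$ for large $m$.

By Lemma~\ref{le:meet}, all $T_i$ exist with probability tending to one. The martingale part of $A$ has bracket $\nu$. So on the event just described, \eqref{eq:nu} and Doob's inequality give
\[
 \Big|\sum_iD_i\Big|\ge c\,\delta mh^2-O_P\big(mh^{2+\beta}+\sqrt m\,h\big).
\]
Again by \eqref{eq:nu}, the squared oscillation of $A$ on $[iw,(i+2)w]$, or on its translate, has expectation at most $C(wh^2+w^2h^3)\le Cwh^2$. Therefore $\sum_iD_i^2=O_P(mh^2)$. All these bounds are uniform in $b$, $b'$, $\tau$ and $n$. It follows that, with probability at least $1-\varepsilon$,
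\[
 Z_m(A)\ge(cC_*-C)\sqrt{\log m},
\]
where $c$ and $C$ do not depend on $C_*$. For large $C_*$ this exceeds the critical value.

(b) Let $k=\lceil(m/\log m)^{1/(2\beta+2)}\rceil$ and $h=1/k$. Divide $[0,1]^2$ into $k^2$ squares of side $h$. Let $f_j$ be a tent function of height one and Lipschitz constant $2/h$, supported on the $j$-th square and extended periodically in $t$. Let $P^0$ be the law with drift $-x$ throughout. Let $P^j$ have drift $-x$ on the longer side of $\tau$ and $-x+\kappa h^\beta f_j$ on the shorter side. For $0<\kappa\le1/2$ these drifts lie in $\mathcal H(\beta,M)$, at distance $\kappa h^\beta\ge\kappa\rho_m/2$.

The density $dP^j/dP^0$ is the stochastic exponential of a martingale. By \eqref{eq:nu}, its bracket has $P^j$-expectation at most $C\kappa^2h^{2\beta}(mh^2+1)\le C\kappa^2\log k$. Stop the martingale when the bracket reaches $\log k$, and let $L_j$ be the stopped density. By Markov's inequality, $L_j\,dP^0$ is within $C\kappa^2$ of $P^j$ in total variation.

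The $k^2$ martingales are orthogonal, because $f_if_j=0$ for $i\ne j$. Under $P^0$ we thus have $\E L_iL_j=1$ for $i\ne j$, and $\E L_j^2\le k$. So the average of the $L_j$ has variance at most $1/k$. The average power of a test of level $\gamma$ is therefore at most $\gamma+k^{-1/2}+C\kappa^2$. It remains to choose $\kappa$ small and $m_0$ large. \qed

\section{Proof of Theorem 4}

We first extend the bound $\E_b\phi\le\gamma$ to every bounded Borel periodic drift $b$. Choose drifts $b_k$ of the kind allowed in the theorem, with $|b_k(t,x)|\le C+|x|$ and $b_k\to b$ almost everywhere. Then $\int_0^n|b_k-b|^2(t,X_t)\,dt\to0$ holds $\W$-almost surely. So the Girsanov densities converge in probability, and by Scheff\'e's lemma in $L^1(\W)$. The bound passes to the limit.

For a path $y$ define
\[
 \delta(y)=\min\big\{|y(t+k)-y(t)|:\ k\in\{1,\dots,n\},\ 0\le t\le n-k\big\}.
\]
This functional is continuous in the supremum norm. On $[\varepsilon,1-\varepsilon]$, the law of the difference of two strands is absolutely continuous with respect to that of a multiple of a $d$-dimensional Brownian motion. For $d\ge2$ the latter does not hit the origin. Moreover, $X_0,\dots,X_n$ are distinct. Hence $\delta(X)>0$ holds $\W$-almost surely.

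Let $X$ have law $\W$. For $j\ge1$, introduce noisy observations
\[
 Y_i=X_{i2^{-j}}+2^{-j}\zeta_i,\qquad1\le i\le n2^j,
\]
with independent standard Gaussian vectors $\zeta_i$. Let $y_j$ be the polygon through $x_0$ and the $Y_i$. Then $\|X-y_j\|_\infty\to0$ in probability. Bounded continuous functionals are dense in $L^1(\W)$, so
\begin{equation}\label{eq:post}
 \E[\phi(X)\mid y_j]\longrightarrow\phi(X)\qquad\text{in }L^1 .
\end{equation}

Given $y_j$, the law of $X$ is $\W$ weighted by a multiple of $\prod_i\exp(-4^j|Y_i-X_{i2^{-j}}|^2/2)$. By Doob's $h$-transform, this is the law of a diffusion with unit volatility. Its drift $g(t,x)$ is affine in $x$, with coefficients bounded in $t$. The drift $g$ need not be periodic. Consider, however, the tube
\[
 \mathcal U=\big\{(t,x):\ 0\le t<n,\ |x-y_j(t)|<\delta(y_j)/2\big\}.
\]
By the definition of $\delta$, the translates of $\mathcal U$ by integer times are pairwise disjoint. So there is a bounded periodic drift $b$, depending on $y_j$, which equals $g$ on $\mathcal U$. The Girsanov densities of $P_b$ and of the conditional law of $X$ coincide on the paths that stay in $\mathcal U$. Since $\E_b\phi\le\gamma$, we obtain
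\[
 \E[\phi(X)\mid y_j]\le\gamma+P\big(\|X-y_j\|_\infty\ge\delta(y_j)/2\ \big|\ y_j\big).
\]
The last term tends to zero in $L^1$, because $\delta(y_j)\to\delta(X)>0$ in probability. With \eqref{eq:post} this shows that $\phi\le\gamma$ almost surely. Every solution of \eqref{eq:sde} has a law that is absolutely continuous with respect to $\W$, which gives the statement on power. \qed

\begin{thebibliography}{99}
\bibitem{AH} J. Antoch and M. Hu\v{s}kov\'a. Permutation tests in change point analysis. \emph{Statist. Probab. Lett.} 53 (2001), 37--46.
\bibitem{Ar} D. G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa} 22 (1968), 607--694.
\bibitem{BM} J. Besag and D. Mondal. Exact goodness-of-fit tests for Markov chains. \emph{Biometrics} 69 (2013), 488--496.
\bibitem{Bill} P. Billingsley. \emph{Convergence of Probability Measures}. Wiley, 1968.
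\bibitem{BR} J. Brutsche and A. Rohde. Sharp adaptive and pathwise stable similarity testing for scalar ergodic diffusions. arXiv:2203.13776.
\bibitem{BBU} F. A. Bugni, J. Bunting and T. Ura. Testing homogeneity in dynamic discrete games in finite samples. arXiv:2010.02297.
\bibitem{DHY} R. A. Davis, D. Huang and Y.-C. Yao. Testing for a change in the parameter values and order of an autoregressive model. \emph{Ann. Statist.} 23 (1995), 282--304.
\bibitem{DFKK} H. Dehling, B. Franke, T. Kott and R. Kulperger. Change point testing for the drift parameters of a periodic mean reversion process. \emph{Stat. Inference Stoch. Process.} 17 (2014), 1--18. arXiv:1211.0610.
\bibitem{DW} J. L. Denny and A. L. Wright. On tests for Markov dependence. \emph{Z. Wahrsch. Verw. Gebiete} 43 (1978), 331--338.
\bibitem{DF} P. Diaconis and D. Freedman. De Finetti's theorem for Markov chains. \emph{Ann. Probab.} 8 (1980), 115--130.
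\bibitem{DS} L. D\"umbgen and V. G. Spokoiny. Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29 (2001), 124--152.
\bibitem{Hoe51} W. Hoeffding. A combinatorial central limit theorem. \emph{Ann. Math. Statist.} 22 (1951), 558--566.
\bibitem{Hoe63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\bibitem{Hor} L. Horv\'ath. The maximum likelihood method for testing changes in the parameters of normal observations. \emph{Ann. Statist.} 21 (1993), 671--680.
\bibitem{KMUW} D. Kandel, Y. Matias, R. Unger and P. Winkler. Shuffling biological sequences. \emph{Discrete Appl. Math.} 71 (1996), 171--185.
\bibitem{KM} S. Karlin and J. McGregor. Coincidence probabilities. \emph{Pacific J. Math.} 9 (1959), 1141--1164.
\bibitem{Kirch} C. Kirch. Block permutation principles for the change analysis of dependent data. \emph{J. Statist. Plann. Inference} 137 (2007), 2453--2474.
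\bibitem{KP} J. Kuelbs and W. Philipp. Almost sure invariance principles for partial sums of mixing $B$-valued random variables. \emph{Ann. Probab.} 8 (1980), 1003--1036.
\bibitem{LNY} S. Lee, Y. Nishiyama and N. Yoshida. Test for parameter change in diffusion processes by cusum statistics based on one-step estimators. \emph{Ann. Inst. Statist. Math.} 58 (2006), 211--222.
\bibitem{LGS} H. Liu, C. Gao and R. J. Samworth. Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.} 49 (2021), 1081--1112.
\bibitem{NN} I. Negri and Y. Nishiyama. Asymptotically distribution free test for parameter change in a diffusion process model. \emph{Ann. Inst. Statist. Math.} 64 (2012), 911--918.
\bibitem{NZ} S. Nkurunziza and P. P. Zhang. Estimation and testing in generalized mean-reverting processes with change-point. \emph{Stat. Inference Stoch. Process.} 21 (2018), 191--215.
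\bibitem{Rohde} A. Rohde. Adaptive goodness-of-fit tests based on signed ranks. \emph{Ann. Statist.} 36 (2008), 1346--1374.
\bibitem{SP} R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48 (2020), 1514--1538.
\bibitem{Song} H. Song. Nonparametric change-point analysis: representations, calibration, and localization. arXiv:2611.32158.
\bibitem{TKU} Y. Tonaki, Y. Kaino and M. Uchida. Adaptive tests for parameter changes in ergodic diffusion processes from discrete observations. arXiv:2004.13998.
\end{thebibliography}

\end{document}
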